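# Frozen zones in grid linear programs for deterministic long run average problems of optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long run average problems of optimal control can be approximated by finite linear programs built from polynomial test functions of degree $N$ and a grid of step $\Delta$. Their convergence has been studied in the iterated limit, with $\Delta\to0$ before $N\to\infty$. We study the joint limit. On the uniform grid of $[-1,1]^m$, $m\ge2$, with $N\Delta/4\to\theta$, every limit of feasible measures has zero mean velocity in the direction $y_i$ wherever $|y_i|>\sqrt{(1-\theta^2)_+}$. If all convexified velocity sets contain the origin in their interiors, this restriction describes the limit exactly. For such systems we obtain three further results. The optimal values have the correct limit for all continuous costs if and only if $N\Delta\to0$. A vanishing, subexponential tolerance in the constraints (in the Chebyshev basis) replaces the constant $4$ by $2\pi$. On the Chebyshev grid with $M$ nodes per axis, the convergence criterion is $2M-N\to\infty$. The condition $N\Delta\to0$ is also shown to be sufficient for controllable linear systems with convex constraints and an interior equilibrium.

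**Key words.** long run average optimal control, occupational measures, linear programming, duality, equispaced grids, constrained equilibrium measure

**AMS subject classifications.** 49M25, 90C05, 41A10, 31A15

## 1. Introduction

A deterministic long run average problem of optimal control can be reformulated as an infinite-dimensional linear programming problem (LPP) over occupational measures (see [4], [10]). Gaitsgory and Rossomakhine [10] approximated this LPP by keeping finitely many test functions and restricting the measures to a grid. Finlay, Gaitsgory, and Lebedev [9] studied the duals of the resulting finite LPPs and used them to construct feedback controls. Their computations [9, section 8] use the monomials of degree at most $N$ in each variable and a uniform grid of step $\Delta$ in a box.

The convergence theorems of [9] and [10] let $\Delta\to0$ for fixed $N$, and only then let $N\to\infty$. In a computation the two parameters are chosen together. This paper asks *which control problem the finite LPPs solve when $N$ and $1/\Delta$ grow simultaneously*.

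The answer is, in general, a problem with different dynamics. Let the state set be $[-1,1]^m$ and let $N\Delta/4\to\theta$. Then the coordinate $y_i$ becomes frozen wherever $|y_i|$ exceeds
$$r(\theta)=\sqrt{(1-\theta^2)_+}.\tag{1.1}$$
This happens for every continuous system. If the convexified system can move in all directions (Assumption 1 below), the freezing is the only change. In the plane, the LPPs then solve the original problem in the smaller square $[-r(\theta),r(\theta)]^2$, unless a steady state does better. In section 6 we give a problem whose value is $-1$ and whose approximating values tend to $-r(\theta)$.

To our knowledge, the joint limit of these LPPs has not been determined before. The closest results concern other schemes. Mohajerin Esfahani, Sutter, Kuhn, and Lygeros [13] obtain explicit error bounds for finite approximations of infinite LPPs after adding a norm constraint on the coefficients. Camilli and Mendico [6] prove a joint error estimate for a Lax–Oleinik discretization of Mather's problem on the torus, whose variables are transitions between grid points. The LPPs of [9] and [10] have neither a norm constraint nor such transitions.

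The mechanism comes from approximation theory. The grid norm of a polynomial controls its uniform norm only while $N^2\Delta$ stays bounded (Coppersmith and Rivlin [7]; see also [12], [14]). This might suggest a threshold $N\sim\Delta^{-1/2}$, but the true threshold is $N\sim\Delta^{-1}$. The number (1.1) is the edge of the saturated region found by Rakhmanov [15], [16] for extremal polynomials on equispaced points (see also [3], [8]), taken at degree $N/2$ rather than $N$. Related effects of a priori bounds and of local aliasing are discussed in [1] and [11].

We use Rakhmanov's constrained equilibrium measure, written as a mixture of arcsine laws in the manner of [5]. We also borrow the residue estimate for trapezoidal sums (see [17]) and the idea of smoothing operators that commute with differentiation (see [2]). The main new step is an exact differentiation identity on the grid, valid up to the edge (1.1), even when the degree exceeds the number of nodes. All the estimates needed are proved below.

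Section 2 introduces the LPPs and their limits. Section 3 contains the main result (Theorem 3.1). Section 4 deals with tolerances and with dual solutions. Section 5 gives convergence conditions for Chebyshev grids and for linear systems, and section 6 contains the example. The longer proofs are collected in sections 7 and 8.

## 2. Preliminaries: The approximating and the frozen problems

Let $U$ be a compact metric space, let $Y=[-1,1]^m$ with $m\ge2$, and let $f:U\times Y\to\mathbb R^m$ and $g:U\times Y\to\mathbb R$ be continuous. We equip the set $\mathcal P(U\times Y)$ of probability measures with the Kantorovich metric $\rho$, which induces weak convergence. The corresponding Hausdorff metric is $\rho_H$.

The *flux* of $\gamma\in\mathcal P(U\times Y)$ is the vector measure $J^\gamma=(J_1^\gamma,\dots,J_m^\gamma)$ on $Y$ given by $J^\gamma(E)=\int_{U\times E}f\,d\gamma$. The limit LPP of [9] and [10] is
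$$G_*=\min_{\gamma\in W}\int g\,d\gamma,\qquad W=\Big\{\gamma:\int\nabla\phi\cdot dJ^\gamma=0\ \ \forall\phi\in C^1\Big\}.\tag{2.1}$$
A minimum over the empty set is $+\infty$. If $f$ is Lipschitz in $y$ and $W\ne\emptyset$, then $G_*$ is the optimal long run average of $g$ over the relaxed trajectories of $\dot y=f(u,y)$ that stay in $Y$ [9, Corollary 3.4].

Let $M$ be a positive integer and let $\Delta=2/M$. Unless stated otherwise,
$$X=\{-1+j\Delta:\ j=0,\dots,M\},\qquad Y_\Delta=X^m.$$
Let $U_\Delta\subset U$ be finite sets that converge to $U$ in the Hausdorff metric as $\Delta\to0$. Let $\Pi_N$ be the space of polynomials of degree at most $N$ in each variable. The approximating LPP is
$$G_{N,\Delta}=\min_{\gamma\in W_{N,\Delta}}\int g\,d\gamma,\qquad W_{N,\Delta}=\Big\{\gamma\in\mathcal P(U_\Delta\times Y_\Delta):\int\nabla\phi\cdot dJ^\gamma=0\ \ \forall\phi\in\Pi_N\Big\},\tag{2.2}$$
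and its dual is
$$\max\{\mu:\ \mu\le g+\nabla\psi\cdot f\ \text{ on }U_\Delta\times Y_\Delta,\ \ \psi\in\Pi_N\}.\tag{2.3}$$
The dual is always feasible. By finite-dimensional duality, it is bounded if and only if $W_{N,\Delta}\neq\emptyset$, and then it attains the value $G_{N,\Delta}$.

*All limits below are taken along a sequence of pairs $(N,M)$ in which both $N$ and $M$ tend to infinity.* A partial limit of $W_{N,\Delta}$ is a limit of measures chosen from these sets along a subsequence. Since polynomials are dense in $C^1$, all partial limits belong to $W$.

For $0\le r\le1$, define the *frozen problem* by
$$G[r]=\min_{\gamma\in W[r]}\int g\,d\gamma,\qquad W[r]=\{\gamma\in W:\ J_i^\gamma\text{ is concentrated on }\{|y_i|\le r\},\ i=1,\dots,m\}.\tag{2.4}$$
The set $W[r]$ is convex and compact, and $W[1]=W$. Its elements may occupy all of $Y$, but their mean velocity in the direction $y_i$ is zero wherever $|y_i|>r$.

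**Proposition 2.1.** (i) *If $\gamma\in W$, then the restriction of $J_i^\gamma$ to any hyperplane $\{y_i=c\}$ is zero. Hence $W[0]=\{\gamma:J^\gamma=0\}$, and $G[0]$ is the value of the relaxed steady state problem.*

(ii) *Let $m=2$. If $\gamma\in W[r]$, then $J^\gamma$ is concentrated on $rY$. Moreover, $G[r]=\min\{G_*(rY),G[0]\}$, where $G_*(rY)$ is the value of (2.1) with $rY$ in place of $Y$.*

*Proof.* (i) Take $\phi=\varepsilon\arctan((y_i-c)/\varepsilon)\,q(y)$ in (2.1), with $q$ a polynomial. Letting $\varepsilon\to0$ gives $\int_{\{y_i=c\}}q\,dJ_i^\gamma=0$.

(ii) Take $\phi=\zeta(y_1)q(y)$ with $\zeta(x)=(x^2-r^2)_+^2$. The term containing $J_1^\gamma$ vanishes, so $\int\zeta(y_1)\,\partial_2q\,dJ_2^\gamma=0$. Since $\partial_2q$ is an arbitrary polynomial, $J_2^\gamma$ is concentrated on $\{|y_1|\le r\}$. The same argument applies with the indices exchanged. Splitting $\gamma$ into its restrictions to $U\times rY$ and to the complement represents it as a convex combination of a measure feasible for $G_*(rY)$ and a measure with zero flux. Conversely, measures of both kinds belong to $W[r]$. $\square$

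**Assumption 1.** There is $\kappa>0$ such that, for every $y\in Y$, the convex hull of $f(U,y)$ contains the ball $\{|v|\le2\kappa\}$.

Under this assumption, for small $\Delta$, the convex hull of $f(U_\Delta,y)$ contains the ball $\{|v|\le\kappa\}$ for all $y$, because the support functions converge uniformly. In particular, $W_{N,\Delta}\ne\emptyset$. Also, by measurable selection, the boundary of the square $[-1,1]^2\times\{0\}$ can be traversed at speed $\kappa$ with a relaxed control. We denote the occupational measure of this motion by $\gamma_\square$. It belongs to $W$, but not to $W[r]$ for any $r<1$.

## 3. The joint limit on uniform grids

**Theorem 3.1.** *Let $N\Delta/4\to\theta\in[0,\infty]$.*

(i) *Every partial limit of $W_{N,\Delta}$ belongs to $W[r(\theta)]$.*

(ii) *If Assumption 1 is satisfied, then*
$$\rho_H\big(W_{N,\Delta},W[r(\theta)]\big)\to0,\qquad G_{N,\Delta}\to G[r(\theta)].\tag{3.1}$$

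*Proof.* See section 7. $\square$

As $\theta$ grows from $0$ to $1$, the limit in (3.1) passes from the long run average problem to the steady state problem.

**Corollary 3.2.** *Under Assumption 1, the following are equivalent:*

(a) $N\Delta\to0$;

(b) $\rho_H(W_{N,\Delta},W)\to0$;

(c) $G_{N,\Delta}\to G_*$ *for every continuous $g$.*

*Proof.* By (3.1), (a) implies (b), which clearly implies (c). If (a) fails, pass to a subsequence with $\theta>0$. A continuous function $g$ strictly separates $\gamma_\square$ from $W[r(\theta)]$, and for this function (with the appropriate sign) $G[r(\theta)]>G_*$. By (3.1), (c) fails. $\square$

**Remark 3.3.** Some assumption is needed in part (ii), even for $\theta=0$. If $f(u,y)=y-c$, where $c\in Y$ has an irrational coordinate, then $W\ne\emptyset$. However, the test function $|y-c|^2$ shows that $W_{N,\Delta}=\emptyset$ for $N\ge2$. For systems that violate Assumption 1 and for $\theta>0$, we prove only the inclusion in part (i).

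## 4. Tolerances and dual solutions

The freezing is not just an effect of exact arithmetic. Let $T_j$ be the Chebyshev polynomials, and put $T_{\mathbf k}(y)=\prod_iT_{k_i}(y_i)$ for $\mathbf k\in\{0,\dots,N\}^m$. These products form a basis of $\Pi_N$. For $\tau>0$, define
$$W^\tau_{N,\Delta}=\Big\{\gamma\in\mathcal P(U_\Delta\times Y_\Delta):\ \Big|\int\nabla T_{\mathbf k}\cdot dJ^\gamma\Big|\le\tau\ \ \forall\mathbf k\Big\},$$
and let $G^\tau_{N,\Delta}$ be the minimum of $\int g\,d\gamma$ over this set.

**Theorem 4.1.** *Let $N\Delta/4\to\theta\in[0,\infty]$ and $\tau\to0$.*

(i) *Every partial limit of $W^\tau_{N,\Delta}$ belongs to $W[r(2\theta/\pi)]$.*

(ii) *If Assumption 1 is satisfied and $\Delta\log\tau\to0$, then*
$$\rho_H\big(W^\tau_{N,\Delta},W[r(2\theta/\pi)]\big)\to0,\qquad G^\tau_{N,\Delta}\to G[r(2\theta/\pi)].$$

*Proof.* See section 8. $\square$

The new radius is the point at which the local frequency $N/\sqrt{1-x^2}$ of $T_N$ reaches the frequency $2\pi/\Delta$ of the grid.

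In the iterated limit, solutions of (2.3) are approximate subsolutions of the Hamilton–Jacobi–Bellman equation on all of $Y$ [9, Proposition 6.3]. The gap between the two radii shows that this can fail by an exponentially large amount in the joint limit.

**Corollary 4.2.** *Let Assumption 1 be satisfied, let $N\Delta/4\to\theta$, and suppose that $G[r(\theta)]>G[r(2\theta/\pi)]$. Then there is $c>0$ such that, for large $M$, every solution $\psi$ of (2.3) satisfies*
$$\min_{U\times Y}\,(g+\nabla\psi\cdot f)\le-e^{c/\Delta}.$$

*Proof.* The hypothesis implies $\theta<\pi/2$, so $N=O(M)$. If the conclusion fails, then along a subsequence there are solutions for which this minimum is at least $-e^{o(M)}$. Assumption 1 gives $\max_Y|\nabla\psi|\le e^{o(M)}$.

Normalize $\psi(0)=0$. Each coefficient of $\psi$ in the basis $T_{\mathbf k}$ has modulus at most $2^m\max_Y|\psi|$. Hence the sum $\Lambda$ of these moduli is at most $e^{o(M)}$, and $\tau=1/(M(1+\Lambda))$ satisfies the conditions of Theorem 4.1(ii). Integrating the constraint in (2.3) against a minimizer in $W^\tau_{N,\Delta}$ gives
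$$G_{N,\Delta}\le G^\tau_{N,\Delta}+1/M.$$
In the limit, $G[r(\theta)]\le G[r(2\theta/\pi)]$, which is a contradiction. $\square$

## 5. Chebyshev grids and linear systems

A different placement of the nodes removes the frozen zone.

**Theorem 5.1.** *Let Assumption 1 be satisfied, and let $X$ in the definition of $Y_\Delta$ be replaced by the set of the $M$ zeros of $T_M$. Then $\rho_H(W_{N,\Delta},W)\to0$ if and only if $2M-N\to\infty$.*

*Proof.* See section 8. $\square$

Assumption 1 excludes systems such as the double integrator. The next theorem shows that $N\Delta\to0$ remains sufficient for them. In this theorem, $Y$ may be any compact convex set, and $Y_\Delta$ is its intersection with a translate of $\Delta\mathbb Z^m$.

**Theorem 5.2.** *Let $U$ be a compact convex subset of a Euclidean space, and let $f(u,y)=Ay+Bu+c$ with $(A,B)$ controllable. Suppose that $f$ vanishes at an interior point of $U\times Y$. If $N\Delta\to0$, then $W_{N,\Delta}$ is eventually nonempty and $\rho_H(W_{N,\Delta},W)\to0$.*

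*Proof.* See section 8. $\square$

The system and the grids in the numerical example of [9, section 8] satisfy the structural assumptions of Theorem 5.2.

## 6. An example

Let $m=2$, and let
$$U=U_\Delta=\{\pm e_1,\pm e_2\},\qquad f(u,y)=u,\qquad g(u,y)=y_2u_1-y_1u_2.$$
The problem is to sweep area counterclockwise as fast as possible. Assumption 1 is satisfied.

If $\gamma\in W[r]$, then $J^\gamma$ is concentrated on $rY$ by Proposition 2.1(ii), and the total variations of $J_1^\gamma$ and $J_2^\gamma$ sum to at most $1$. Hence
$$\int g\,d\gamma=\int y_2\,dJ_1^\gamma-\int y_1\,dJ_2^\gamma\ge-r.$$
Equality holds for the counterclockwise motion along the boundary of $rY$ (for a steady state if $r=0$). Thus $G[r]=-r$ and $G_*=-1$.

Since $g\ge-1$, keeping only finitely many test functions does not change the value as long as no grid is imposed. With a grid, Theorems 3.1, 4.1, and 5.1 give the following limits of the optimal values.

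| $\lim N/M$ | uniform grid | uniform grid with tolerance | Chebyshev grid |
|---|---|---|---|
| $t\in[0,2)$ | $-\sqrt{1-t^2/4}$ | $-\sqrt{1-t^2/\pi^2}$ | $-1$ |
| $1$ | $-0.866$ | $-0.948$ | $-1$ |
| $3/2$ | $-0.661$ | $-0.879$ | $-1$ |

On the uniform grid, Corollary 4.2 applies whenever $0<\lim N/M<\pi$.

## 7. Proofs for section 3

By compactness, nonempty sets converge to $W[r]$ in the metric $\rho_H$ if all their partial limits belong to $W[r]$ and the distance from each $\gamma\in W[r]$ to these sets tends to zero. The optimal values then converge as well. Below, $c$ and $C$ denote positive constants independent of $N$ and $M$, and inequalities involving them are asserted for large $M$.

For $0\le t<1$, let $\omega_t$ be the arcsine law on $[-r(t),r(t)]$, with density $\pi^{-1}(r(t)^2-x^2)^{-1/2}$. Let $\mathcal G_t$ be the Green function of the complement of this segment with pole at infinity. It vanishes on the segment, is positive elsewhere, and satisfies
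$$\mathcal G_t(z)=\log\Big|\frac{z+\sqrt{z^2-r(t)^2}}{r(t)}\Big|=\int\log|z-x|\,\omega_t(dx)-\log\frac{r(t)}2.$$
Off the segment, $|\nabla\mathcal G_t(z)|=|z^2-r(t)^2|^{-1/2}$. Integration along vertical lines gives
$$\mathcal G_t(z)\le\frac{|\operatorname{Im}z|}{\sqrt{r(t)^2-b^2}}\qquad\text{if }|\operatorname{Re}z|\le b<r(t).\tag{7.1}$$

For $0<\alpha<1$, put $V_\alpha=\int_0^\alpha\mathcal G_t\,dt$. This function is continuous, vanishes on $[-r(\alpha),r(\alpha)]$, and is positive elsewhere. By (7.1),
$$V_\alpha(z)\le|\operatorname{Im}z|\arcsin\frac{\alpha}{\sqrt{1-b^2}}\qquad\text{if }|\operatorname{Re}z|\le b<r(\alpha),\tag{7.2}$$
and the arcsine here is strictly less than $\pi/2$.

Given $\mathcal A\subset X$, let $\ell_a$, $a\in\mathcal A$, be its Lagrange basis polynomials. Put
$$H_a(z)=\big(1-2\ell_a'(a)(z-a)\big)\ell_a(z)^2,\qquad \hat H_a(z)=(z-a)\ell_a(z)^2.$$
These form the Hermite basis. On $\mathcal A$, the functions $H_a$ and $\hat H_a'$ equal the indicator of $a$, while $H_a'$ and $\hat H_a$ vanish. Therefore
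$$p=\sum_{a\in\mathcal A}\big(p(a)H_a+p'(a)\hat H_a\big)\qquad\text{if }\deg p<2|\mathcal A|.\tag{7.3}$$

**Lemma 7.1.** *Fix $0<\alpha<1$. There are sets $\mathcal A\subset X$ with $|\mathcal A|=\alpha M+O(1)$ and $X\setminus\mathcal A\subset[-r(\alpha),r(\alpha)]$ such that*
$$|H(z)|+|H'(z)|\le\exp\big(2M(V_\alpha(z)-V_\alpha(a))+o(M)\big),\tag{7.4}$$
*uniformly in $a\in\mathcal A$, $H\in\{H_a,\hat H_a\}$, and $|z|\le3$.*

*Proof.* The measure $\nu=\int_0^\alpha\omega_t\,dt$ has mass $\alpha$ and density
$$\frac1\pi\arcsin\min\Big\{1,\frac{\alpha}{\sqrt{1-x^2}}\Big\}.$$
This density is at most $1/2$, and it equals $1/2$ for $r(\alpha)\le|x|<1$. The potential $L(z)=\int\log|z-x|\,\nu(dx)$ differs from $V_\alpha$ by a constant.

Let $\Phi(x)=M\nu([-1,x])$. Select the points $x\in X\setminus\{-1\}$ for which $\lfloor\Phi(x)\rfloor>\lfloor\Phi(x-\Delta)\rfloor$. The function $\Phi$ grows by at most $1$ on each grid step, and by exactly $1$ on steps contained in $\{|x|\ge r(\alpha)\}$. After adding at most two points, we obtain a set $\mathcal A$ that contains all grid points with $|x|\ge r(\alpha)$. Its counting function is $\Phi+O(1)$. Hence $|\mathcal A|=\alpha M+O(1)$, and $M^{-1}\sum_{a\in\mathcal A}\delta_a\to\nu$ weakly.

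For $0<\eta<1$, put $l_\eta(z)=\log\max\{|z|,\eta\}$. Uniformly in $|z|\le3$,
$$\frac1M\sum_{a\in\mathcal A}l_\eta(z-a)\to\int l_\eta(z-x)\,\nu(dx)\in[L(z),L(z)+\eta].$$
The last inclusion uses the bound $1/2$ on the density. Since $\eta$ is arbitrary, the product $\prod_{a\in\mathcal A}|z-a|$, with at most two factors omitted, is at most $\exp(ML(z)+o(M))$.

For $a\in\mathcal A$, replacing $l_\eta$ by $\log|\cdot|$ lowers the sum $\sum_{a'\ne a}l_\eta(a-a')$ by at most
$$2\sum_{1\le j\le\eta/\Delta}\log\frac{\eta}{j\Delta}\le\frac{2\eta}\Delta=\eta M.$$
Hence $\prod_{a'\ne a}|a-a'|\ge\exp(ML(a)-o(M))$, uniformly in $a$. It follows that
$$|\ell_a(z)|+|\ell_a'(z)|\le\exp\big(M(V_\alpha(z)-V_\alpha(a))+o(M)\big).$$
In particular, $|\ell_a'(a)|\le e^{o(M)}$, and (7.4) follows. $\square$

*Proof of Theorem 3.1(i).* We may assume that $\theta>0$. Let $\chi$ be a continuous function on $[-1,1]$ that vanishes near $[-r(\theta),r(\theta)]$. Choose $0<\alpha<\min\{\theta,1\}$ so that $\chi$ also vanishes near $[-r(\alpha),r(\alpha)]$. With $\mathcal A$ from Lemma 7.1, put
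$$p=\sum_{a\in\mathcal A}\chi(a)\hat H_a.$$
On $\mathcal A$, we have $p=0$ and $p'=\chi$. On $X\setminus\mathcal A$, both $V_\alpha$ and $\chi$ vanish, whereas $V_\alpha\ge c$ on the support of $\chi$. By (7.4),
$$\max_X\,(|p|+|p'-\chi|)\to0.\tag{7.5}$$

Fix a polynomial $q(y)$ and an index $i$. Since $\deg p\le2\alpha M+O(1)$ and $N/M\to2\theta>2\alpha$, the function $\phi(y)=p(y_i)q(y)$ eventually belongs to $\Pi_N$. By (7.5), $\nabla\phi-\chi(y_i)q(y)e_i\to0$ uniformly on the grid. Every partial limit $\gamma$ therefore satisfies
$$\int\chi(y_i)q(y)\,dJ_i^\gamma=0.\tag{7.6}$$
Since $\chi$ and $q$ are arbitrary, $\gamma\in W[r(\theta)]$. $\square$

For the converse, we need an integration by parts formula on the grid. Define
$$K_s(z)=\sqrt{M/\pi}\;e^{-M(z-s)^2},\qquad E_s(p)=\Delta\sum_{x\in X}(K_sp)'(x).$$

**Lemma 7.2.** *Let $0<b<b'<1$ and $0\le\beta<\pi$. Suppose that a family of polynomials $p$, depending on $M$, satisfies uniformly*
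$$|p(z)|\le e^{\beta M|\operatorname{Im}z|+o(M)}\quad(|\operatorname{Re}z|\le b',\ |\operatorname{Im}z|\le2),\qquad\max_X\,(|p|+|p'|)\le e^{o(M)}.$$
*Then $|E_s(p)|\le e^{-cM}$ for all $p$ in the family and all $|s|\le b$.*

*Proof.* Put $\eta=(\pi-\beta)/2$. Choose $b''\in[(b+b')/2,b']$ midway between two consecutive grid points. Let $\Gamma$ be the boundary of the rectangle $|\operatorname{Re}z|\le b''$, $|\operatorname{Im}z|\le\eta$. Near each $x\in X$, the function
$$Z(z)=\frac{(\pi/\Delta)^2}{\sin^2(\pi(z+1)/\Delta)}$$
equals $(z-x)^{-2}+O(1)$. Hence
$$\sum_{x\in X,\ |x|<b''}(K_sp)'(x)=\frac1{2\pi i}\oint_\Gamma K_s(z)p(z)Z(z)\,dz.$$
On $\Gamma$, we have $|Z(z)|\le CM^2e^{-\pi M|\operatorname{Im}z|}$. The modulus of the integrand is therefore at most
$$\exp\Big(M\big[(\operatorname{Im}z)^2-2\eta|\operatorname{Im}z|-(\operatorname{Re}z-s)^2\big]+o(M)\Big).$$
The bracket is at most $-\eta^2$ on the horizontal sides and at most $-(b'-b)^2/4$ on the vertical sides. At the remaining grid points, $|x-s|\ge(b'-b)/2$, so $K_s$ and $K_s'$ are exponentially small there. $\square$

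The next lemma transfers a measure to the grid by means of one-dimensional weights. In it, $X$ may be any finite subset of $[-1,1]$ depending on $M$.

**Lemma 7.3.** *Let Assumption 1 be satisfied. Let $\gamma\in W[r]$, $0<\varepsilon<1$, and $I=[\varepsilon-1,1-\varepsilon]$. For $x\in X$, let $\sigma_x,w_x\in C(I)$ and $v_x\in C^1(I)$ be such that $\sigma_x\ge0$, $\sum_x\sigma_x=1$, and*
$$\sup_{s\in I}\sum_{x\in X}\Big(|v_x(s)-\sigma_x(s)|+|w_x(s)-\sigma_x(s)|+|x-s|\,\sigma_x(s)\Big)\to0.\tag{7.7}$$
*Put*
$$D_s(p)=\sum_xw_x(s)p'(x)-\frac d{ds}\sum_xv_x(s)p(x).$$
*Then there are $\gamma'\in\mathcal P(U_\Delta\times X^m)$ with $\limsup\rho(\gamma',\gamma)\le h(\varepsilon)$, where $h$ depends only on the system and $h(\varepsilon)\to0$ as $\varepsilon\to0$, such that*
$$\max_{\mathbf k}\Big|\int\nabla T_{\mathbf k}\cdot dJ^{\gamma'}\Big|\le C\max_{j\le N}\ \max_{|s|\le(1-\varepsilon)r}|D_s(T_j)|.\tag{7.8}$$
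*If $r=0$, then $J^{\gamma'}=0$.*

*Proof.* Write $s=(1-\varepsilon)y$. For $z\in X^m$, define
$$\tilde J_i(z)=\int w_{z_i}(s_i)\prod_{l\ne i}v_{z_l}(s_l)\,J_i^\gamma(dy).$$
Fix $\mathbf k$, and put $P_l(t)=\sum_xv_x(t)T_{k_l}(x)$. By (7.7), $|P_l|\le2$ for large $M$. We have
$$\sum_z\nabla T_{\mathbf k}(z)\cdot\tilde J(z)=\sum_i\int\big(P_i'(s_i)+D_{s_i}(T_{k_i})\big)\prod_{l\ne i}P_l(s_l)\,J_i^\gamma(dy).$$
The terms containing $P_i'$ sum to zero, by (2.1) applied to $\phi(y)=\prod_lP_l((1-\varepsilon)y_l)$. Since $J_i^\gamma$ is concentrated on $\{|y_i|\le r\}$, the field $\tilde J$ satisfies the bound (7.8). If $r=0$, then $\tilde J=0$ by Proposition 2.1(i).

It remains to realize $\tilde J$ as a flux, up to a factor in $(0,1]$. Let $(u,y)$ have law $\gamma$, and let $u_\Delta$ be a measurably chosen nearest point of $U_\Delta$ to $u$. Given $(u,y)$, choose $z\in X^m$ with probability $\prod_l\sigma_{z_l}(s_l)$. Let $\gamma^1$ be the law of $(u_\Delta,z)$.

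By (7.7), $\mathbb E|z-s|\to0$, so $\rho(\gamma^1,\gamma)\le\sqrt m\,\varepsilon+o(1)$. Again by (7.7),
$$\sum_z|\tilde J(z)-J^{\gamma^1}(\{z\})|\le\mathbb E|f(u,y)-f(u_\Delta,z)|+o(1)\le\omega_f(\sqrt m\,\varepsilon)+o(1),$$
where $\omega_f$ is the modulus of continuity of $f$.

The convex hull of $f(U_\Delta,z)$ contains the ball of radius $\kappa$. Hence there is a nonnegative measure $\gamma^2$ on $U_\Delta\times X^m$ with flux $\tilde J-J^{\gamma^1}$ and with mass $\|\gamma^2\|\le\kappa^{-1}\omega_f(\sqrt m\,\varepsilon)+o(1)$. The measure
$$\gamma'=\frac{\gamma^1+\gamma^2}{1+\|\gamma^2\|}$$
has all the required properties. $\square$

*Proof of Theorem 3.1(ii).* Put $r=r(\theta)$, and fix $\gamma\in W[r]$ and $0<\varepsilon<1$. It is enough to find weights for which the measures $\gamma'$ of Lemma 7.3 belong to $W_{N,\Delta}$.

Take $\sigma_x(s)=K_s(x)/\sum_{x'\in X}K_s(x')$. Comparison with the corresponding integrals shows that, uniformly on $I$,
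$$\Delta\sum_xK_s(x)\to1,\qquad\Delta\sum_x|x-s|K_s(x)\to0.$$
Thus (7.7) holds whenever $v_x(s)$ and $w_x(s)$ differ from $\Delta K_s(x)$ by $O(e^{-cM})$, uniformly in $x$ and $s$. If $r=0$, take $v_x(s)=w_x(s)=\Delta K_s(x)$. Then $J^{\gamma'}=0$, as required.

Let $r>0$, and put $b=(1-\varepsilon)r$. Choose $\alpha\in(\theta,1)$ and $b'$ with $b<b'<r(\alpha)$, and take $\mathcal A$ from Lemma 7.1. For large $M$, we have $N<2|\mathcal A|$.

The polynomials $H_a$ and $\hat H_a$ satisfy the conditions of Lemma 7.2. The first condition follows from (7.2), (7.4), and $V_\alpha(a)\ge0$, with
$$\beta=2\arcsin\big(\alpha/\sqrt{1-b'^2}\big)<\pi.$$
The second holds on $\mathcal A$ by definition, and on $X\setminus\mathcal A$ by (7.4), since $V_\alpha=0$ there.

Let $\bar s$ be the point of $[-b,b]$ nearest to $s$. For $x\in\mathcal A$, put $d_x(s)=E_{\bar s}(H_x)$ and $\hat d_x(s)=E_{\bar s}(\hat H_x)$. For $x\in X\setminus\mathcal A$, put $d_x=\hat d_x=0$. These functions are continuous and uniformly $O(e^{-cM})$. Define
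$$v_x(s)=\Delta K_s(x)+\int_0^sd_x(t)\,dt,\qquad w_x(s)=\Delta K_s(x)-\hat d_x(s).$$
These weights satisfy (7.7). Since $\partial_sK_s(x)=-K_s'(x)$,
$$D_s(p)=E_s(p)-\sum_{a\in\mathcal A}\big(d_a(s)p(a)+\hat d_a(s)p'(a)\big).$$
By (7.3), this is zero whenever $\deg p\le N$ and $|s|\le b$. Hence (7.8) gives $\gamma'\in W_{N,\Delta}$. Since $\varepsilon$ is arbitrary, the distance from $\gamma$ to $W_{N,\Delta}$ tends to zero. Together with part (i), this proves (3.1). $\square$

## 8. Proofs for sections 4 and 5

*Proof of Theorem 4.1.* Put $r=r(2\theta/\pi)$.

(i) Since $\tau\to0$, all partial limits belong to $W$. We may therefore assume that $\theta>0$. Let $\chi$ be smooth with compact support in $\{r<|x|<1\}$. Choose a finite $\alpha<2\theta$ such that $\pi\sqrt{1-x^2}<\alpha$ on this support. The function
$$F(x)=\chi(x)\,\frac{\sin(\pi M(x+1))}{\pi M}$$
satisfies $F=0$ and $F'=\chi$ on $X$.

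Expand $F=\sum_kc_kT_k$. Clearly $|c_k|\le C/M$. For $k>\alpha M$, the coefficient $c_k$ is a linear combination, with bounded coefficients, of the four integrals
$$\int_0^\pi\chi(\cos t)\,e^{ik\varphi(t)}\,dt,\qquad\varphi(t)=\pm t\pm\frac{\pi M}k\cos t.$$
On the support of the integrand, $|\varphi'|\ge1-\pi|\sin t|/\alpha\ge c$, and the derivatives of $\varphi$ are uniformly bounded. Four integrations by parts give $|c_k|\le Ck^{-4}$.

Since $|T_k'|\le k^2$ on $[-1,1]$, the polynomial $p=\sum_{k\le\alpha M}c_kT_k$ satisfies (7.5). Also, $\sum_{k\le\alpha M}|c_k|\le C$. For a fixed polynomial $q$, the function $\phi=p(y_i)q(y)$ eventually belongs to $\Pi_N$. The moduli of its coefficients in the basis $T_{\mathbf k}$ have a bounded sum, because $2T_jT_k=T_{j+k}+T_{|j-k|}$. Hence $|\int\nabla\phi\cdot dJ^\gamma|\le C\tau$ on $W^\tau_{N,\Delta}$, and every partial limit $\gamma$ satisfies (7.6).

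Thus $J_i^\gamma$ vanishes on $\{r<|y_i|<1\}$. It vanishes on $\{|y_i|=1\}$ by Proposition 2.1(i).

(ii) Fix $\gamma\in W[r]$ and $0<\varepsilon<1$. Apply Lemma 7.3 with $v_x(s)=w_x(s)=\Delta K_s(x)$ and with $\sigma_x$ as in the preceding section. Then $D_s=E_s$. If $r=0$, the measures $\gamma'$ have zero flux.

If $r>0$, choose $b=(1-\varepsilon)r<b'<r$. By (7.1), for $j\le N$ and $|\operatorname{Re}z|\le b'$,
$$|T_j(z)|\le e^{N\mathcal G_0(z)}\le\exp\frac{N|\operatorname{Im}z|}{\sqrt{1-b'^2}}.$$
Here $N/M\to2\theta$ and $2\theta/\sqrt{1-b'^2}<\pi$. On $X$, we have $|T_j|+|T_j'|\le1+N^2$. By Lemma 7.2, the right-hand side of (7.8) is $O(e^{-cM})$. This is eventually less than $\tau$, because $\Delta\log\tau\to0$.

In both cases $\gamma'\in W^\tau_{N,\Delta}$. Letting $\varepsilon\to0$ completes the proof. $\square$

*Proof of Theorem 5.1.* Put $t_j=(j+\frac12)\pi/M$ for $j=0,\dots,2M-1$, so that $X=\{\cos t_j\}$. The average over the points $t_j$ of a trigonometric polynomial of degree less than $2M$ equals its mean over the circle.

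*Sufficiency.* Let $d=2M-1-N\to\infty$, and let
$$F(t)=\sum_{|l|\le d}\Big(1-\frac{|l|}{d+1}\Big)e^{ilt}\ge0$$
be the Fejér kernel. For $s=\cos\vartheta\in I$, with $0<\vartheta<\pi$, put
$$\sigma_x(s)=v_x(s)=\frac1{2M}\sum_{j:\,\cos t_j=x}F(t_j-\vartheta),\qquad w_x(s)=\frac1{2M}\sum_{j:\,\cos t_j=x}F(t_j-\vartheta)\frac{\sin t_j}{\sin\vartheta}.$$
Then $\sum_x\sigma_x=1$, and
$$\frac1{2M}\sum_jF(t_j-\vartheta)\,|e^{it_j}-e^{i\vartheta}|^2=\frac2{d+1}.$$
Since $\sin\vartheta$ is bounded away from zero for $s\in I$, the Cauchy–Schwarz inequality gives (7.7).

If $\deg p\le N$, then $d+N<2M$ implies
$$\sum_xv_x(s)p(x)=\frac1{2\pi}\int_0^{2\pi}F(t)\,p(\cos(t+\vartheta))\,dt,$$
$$\sum_xw_x(s)p'(x)=\frac1{2\pi}\int_0^{2\pi}F(t)\,\frac{\sin(t+\vartheta)}{\sin\vartheta}\,p'(\cos(t+\vartheta))\,dt.$$
The second expression is the derivative of the first with respect to $s$. Thus $D_s(p)=0$ on $I$, and Lemma 7.3 with $r=1$ gives the convergence.

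*Necessity.* Suppose that $2M-N\le k$ along a subsequence, where $k$ is a fixed positive odd integer. For $M\ge k$, the polynomial $p=(T_{2M-k}+T_k)/(2M)$ has degree at most $N$. We have
$$\cos((2M-k)t_j)=-\cos kt_j,\qquad\sin((2M-k)t_j)=\sin kt_j,$$
so $p=0$ and $p'=T_k'/k$ on $X$. The test function $p(y_1)y_2$ shows that
$$\int T_k'(y_1)\,y_2\,dJ_1^\gamma=0\qquad\forall\gamma\in W_{N,\Delta}.$$
For $\gamma_\square\in W$, this integral is a nonzero multiple of $T_k(1)-T_k(-1)=2$. Hence $W_{N,\Delta}$ does not converge to $W$. $\square$

In Theorem 5.2, errors in the flux cannot be corrected as in Lemma 7.3. We use the dual problem and the following positivity property instead.

**Lemma 8.1.** *Let $P$ be a positive definite matrix and let $\delta>0$. There are $\lambda,c_0,n_0>0$ with the following property. Suppose that $n\ge n_0$, that $n\Delta\le c_0$, and that $\mathcal L$ is a translate of $\Delta\mathbb Z^m$. If $q\in\Pi_n$ is nonnegative on $\mathcal L\cap\{|x|\le\delta\}$, then*
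$$\int_{\mathbb R^m}q(x)\,e^{-\lambda n\,x^TPx}\,dx\ge0.$$

*Proof.* Let $c_1|x|^2\le x^TPx\le c_2|x|^2$, and define $\delta_0$ by $c_2m\delta_0^2=c_1\delta^2/4$. The constant $c_0\le\min\{1,\delta_0/2\}$ will be chosen below. Passing to a sublattice, we may assume that $c_0/2\le n\Delta\le c_0$.

Let $S\ge0$ be the maximum of $q$ on $\mathcal L\cap[-\delta_0,\delta_0]^m$. This set contains a product grid with $n+1$ equispaced points per axis and step $\Delta'\in[\delta_0/(2n),\delta_0/n]$. At $\zeta\in\mathbb C$, the sum of the moduli of the corresponding one-dimensional Lagrange polynomials is at most
$$\frac{2^n(|\zeta|+\delta_0)^n}{\Delta'^n\,n!}\le\big(4e(1+|\zeta|/\delta_0)\big)^n.$$
Interpolation in each variable gives
$$|q(z)|\le Se^{C_1n(1+|z|)},\qquad z\in\mathbb C^m,\tag{8.1}$$
where $C_1$ depends only on $m$ and $\delta_0$.

Choose $\lambda$ so that $C_1(1+t)\le\lambda c_1t^2/2$ for $t\ge\delta$. Put $a=\lambda c_1\delta^2/4$ and $F(x)=q(x)e^{-\lambda nx^TPx}$. At the lattice points with $|x|\le\delta$, the function $F$ is nonnegative, and at one of them $F\ge Se^{-an}$. For $|x|>\delta$, we have $|F(x)|\le Se^{-\lambda c_1n|x|^2/2}$. Therefore
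$$\Delta^m\sum_{x\in\mathcal L}F(x)\ge S\big(\Delta^me^{-an}-Ce^{-2an}\big).$$

In the Fourier integral $\hat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$, shift $x$ by $-i\xi/|\xi|$. By (8.1), this gives $|\hat F(\xi)|\le Se^{C_2n-|\xi|}$, with $C_2$ independent of $c_0$. Choose $c_0$ so that $2\pi/c_0\ge C_2+2a$. The Poisson summation formula yields
$$\Big|\Delta^m\sum_{x\in\mathcal L}F(x)-\int F\Big|\le\sum_{k\in\mathbb Z^m\setminus\{0\}}|\hat F(2\pi k/\Delta)|\le CSe^{-2an}.$$
Hence $\int F\ge S(\Delta^me^{-an}-Ce^{-2an})$. Since $\Delta\ge c_0/(2n)$, this is nonnegative for large $n$. $\square$

*Proof of Theorem 5.2.* For a controllable pair $(A,B)$, any list of $m$ complex numbers closed under conjugation is the spectrum of $A+BR$ for some real matrix $R$ [18]. Choose $R$ so that $\Omega=A+BR$ has simple eigenvalues on the imaginary axis. Then $\Omega$ is similar to a real skew-symmetric matrix. Hence $\operatorname{tr}\Omega=0$, and $P\Omega+\Omega^TP=0$ for some positive definite $P$.

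Fix a continuous $g$, a number $\varepsilon>0$, and a measure $\gamma\in W$ supported in the interior of $U\times Y$. Choose $\delta>0$ so that
$$(u',y+x)\in U\times Y,\qquad g(u',y+x)\le g(u,y)+\varepsilon$$
whenever $(u,y)\in\operatorname{supp}\gamma$, $|x|\le\delta$, and $|u'-u-Rx|\le\delta$.

Once $U_\Delta$ is $\delta/4$-dense in $U$, each such point $u+Rx$ is a convex combination of points of $U_\Delta$ within distance $\delta$ of it. Indeed, for every unit vector $e$, there is a point of $U_\Delta$ within $\delta/4$ of $u+Rx+\delta e/2$, so no hyperplane separates $u+Rx$ from these points.

Let $(\mu,\psi)$ be feasible in (2.3), and let $(u,y)\in\operatorname{supp}\gamma$. Averaging the constraints of (2.3) with these convex weights shows that
$$q(x)=g(u,y)+\varepsilon-\mu+\nabla\psi(y+x)\cdot\big(f(u,y)+\Omega x\big)$$
is nonnegative whenever $|x|\le\delta$ and $y+x\in Y_\Delta$. Also, $q\in\Pi_{N+1}$. Since $N\Delta\to0$, Lemma 8.1 eventually applies with $n=N+1$, simultaneously for all such $(\mu,\psi)$ and $(u,y)$. It gives $\int q\,d\mathcal N\ge0$, where $\mathcal N$ is the probability measure with density proportional to $e^{-\lambda nx^TPx}$.

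The field $\Omega x$ is divergence free and tangent to the level sets of this density. Hence $\int\nabla\psi(y+x)\cdot\Omega x\,\mathcal N(dx)=0$. The polynomial $\Psi(y)=\int\psi(y+x)\,\mathcal N(dx)$ therefore satisfies
$$\mu\le g(u,y)+\varepsilon+\nabla\Psi(y)\cdot f(u,y)\qquad\text{on }\operatorname{supp}\gamma.$$
Integration against $\gamma\in W$ gives $\mu\le\int g\,d\gamma+\varepsilon$. By duality, $W_{N,\Delta}\ne\emptyset$ and $G_{N,\Delta}\le\int g\,d\gamma+\varepsilon$.

The measures $\gamma$ considered above are dense in $W$. To see this, contract $U\times Y$ toward the interior zero of $f$. The contraction maps $U\times Y$ into its interior and multiplies $f$ by a constant, so it maps $W$ into $W$. It follows that $\limsup G_{N,\Delta}\le G_*$ for every continuous $g$.

Any Hausdorff limit of a subsequence of $W_{N,\Delta}$ is thus a compact convex subset of $W$ on which every functional $\gamma\mapsto\int g\,d\gamma$ has the same minimum as on $W$. By the separation theorem, this limit equals $W$. $\square$
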